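\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[SGD without omni-directional noise]{Global convergence of stochastic gradient descent\\ without omni-directional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wojtowytsch proved that stochastic gradient descent (SGD) with a constant learning rate finds a global minimizer almost surely, and at a linear rate, if the objective satisfies a \L{}ojasiewicz inequality only where it is small and where it is large. His theorem needs noise which can carry the iterate into any ball in one step. Mini-batch noise never does this, and he asked for a realistic geometric substitute.

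We give one. For finite sums with the same \L{}ojasiewicz inequalities, mini-batch SGD with a small constant learning rate converges globally, uniformly under small perturbations of the landscape, if and only if there is no trap, including at infinity. A trap is a closed set without minimizers which the gradient flow of no single sample can leave. The noise may have rank one and the set of minimizers may be non-compact. We apply this to a class of overparametrized models, to generic realizable models with an output bias, and to real phase retrieval with any injective set of measurements. All three admit spurious local minima. For general noise, we characterize exponential convergence in expectation. This contains the original theorem on its whole range of learning rates and strengthens its conclusion.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

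When a model can fit its training data exactly, the noise in stochastic gradient descent vanishes at the global minimizers but usually not at other local minimizers. This suggests that SGD with a constant learning rate keeps moving until it has found a global minimum. Wojtowytsch \cite[Theorem 3.6]{W} turned this idea into a theorem which allows arbitrarily many spurious local minima.

The noise in that theorem is omni-directional: it reaches every ball with positive probability. The noise produced by sampling from $n$ data points is very different. It takes finitely many values and has rank less than $n$, so the theorem never applies to it. Finding a realistic replacement is the first open problem in \cite[Section 5]{W}. In this article, we keep the landscape assumptions of \cite{W} and prove the following.

\begin{enumerate}
\item At every learning rate allowed in \cite{W}, the estimate $\E f(\theta_t)\le K(1-1/K)^tf(\theta_0)$ holds for some $K$ if and only if low values of $f$ are uniformly accessible. The hypotheses of \cite{W} are a special case (Theorem \ref{thm fixed}).
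\item At small learning rates, one favorable direction at each point is enough. For noise which is uniform on a sphere, we find the sharp intensity threshold (Theorem \ref{thm guide} and Example \ref{ex sharp}).
\item For mini-batch noise, stable global convergence is \emph{equivalent} to a geometric condition on the sample losses, the absence of traps. This is our main result (Theorem \ref{thm main}).
\item Traps can be ruled out, or shown to be harmless, in problems with many spurious local minima (Theorems \ref{thm over}, \ref{thm generic} and \ref{thm phase}).
\end{enumerate}

The single long jump of \cite{W} is replaced by many short steps. Two observations make this work.
\begin{itemize}
\item Every finite sequence of batches has positive probability. SGD can therefore imitate the gradient flow of any time-dependent reweighting of the data. The obstacles to convergence are the sets from which no such flow escapes, and a local minimum of the average loss need not lie in one.
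\item The loss, truncated at the level below which the \L{}ojasiewicz inequality holds, is a supermartingale on the whole space. A failed attempt to reach that level costs nothing, and a successful one gains a fixed factor.
\end{itemize}
As in \cite{W}, the wait for the linear phase can be long. We bound it by $e^{C/\eta}$ at learning rate $\eta$, which is the correct order in the presence of a non-degenerate spurious minimum.

Section \ref{sec setting} recalls the known result and introduces traps. The convergence theorems are stated in Section \ref{sec main} and applied in Section \ref{sec applications}. The longer proofs are in the appendices.

\subsection{Context}

Linear convergence of constant step SGD for interpolation problems is known under a global \L{}ojasiewicz inequality \cite{GSL,W}, and near the minimizers under a local one \cite{W,AL,KK}. Other results ask that the mean gradient, possibly smoothed, points towards a minimizer \cite{KLY,LDBDM}. For landscapes with deep spurious minima, the closest results fall into three groups.

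\begin{itemize}
\item \emph{Injected noise.} The methods in \cite{ERY,BCS,HE} add Gaussian noise whose variance depends on the objective value. Like \cite{W}, they use noise of full support.
\item \emph{Large deviations.} Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM} determine the exponential order of the time which SGD needs to reach a global minimum. Their noise may be bounded, but its covariance is positive definite everywhere, and the transition costs between critical components are assumed to be finite. The first assumption excludes interpolation. The second is a reachability hypothesis of the kind which we characterize and verify.
\item \emph{Absorbing sets.} Shirokoff and Zaleski \cite{SZ} describe the absorbing sets of SGD through the signs of the sample derivatives. Their losses are separable across coordinates and have no common critical point, which again excludes interpolation. Their absorbing rectangles are the closest precursor of our traps.
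\end{itemize}

The study of a Markov process through an associated control system is classical \cite{MT,BLMZ}. In particular, Bena\"im and Strickler \cite{BS} obtain almost sure convergence of randomly switched flows on a compact set to a common zero which is accessible and locally attracting. We use the same principle. What we add is a quantitative version for SGD without compactness, a converse, and proofs of accessibility for learning problems.

\subsection{Notation and conventions}

We write $N=f^{-1}(0)$, and $\P_\theta,\E_\theta$ for the law and expectation of the iterates started at $\theta$. A local minimizer is \emph{spurious} if it is not in $N$. Open balls are denoted by $B_r(y)$. The constants $c,C>0$ may change from line to line and never depend on the learning rate.

\section{Energy landscapes and mini-batch noise}\label{sec setting}

\subsection{A review of the omni-directional case}

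Let $f:\R^m\to[0,\infty)$ be $C^1$, let $g$ be measurable and consider
\[
\theta_{t+1}=\theta_t-\eta\,g(\theta_t,\xi_t),
\]
where the $\xi_t$ are iid and independent of $\theta_0$. The following assumptions are taken from \cite{W}. The constants $C_L,\lambda,\Lambda,\eps,S$ are positive, and we may decrease $\eps$ so that $\eps\le S$.
\begin{enumerate}[label=(A\arabic*)]
\item $(\nabla f(\theta)-\nabla f(\theta'))\cdot(\theta-\theta')\le C_L|\theta-\theta'|^2$ for all $\theta,\theta'$.
\item $\lambda f\le|\nabla f|^2$ on $\{f<\eps\}$.
\item $\Lambda f\le|\nabla f|^2$ on $\{f>S\}$.
\item $\E g(\theta,\xi)=\nabla f(\theta)$ and $\E|g(\theta,\xi)-\nabla f(\theta)|^2\le\sigma f(\theta)$ for all $\theta$.
\end{enumerate}
Set
\[
\eta^*=\frac2{C_L}\min\left\{\frac\lambda{\lambda+\sigma},\frac\Lambda{\Lambda+\sigma}\right\},\qquad
\rho_\eta=1-\lambda\eta+\frac{C_L(\lambda+\sigma)}2\eta^2,\qquad
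\tau=\inf\{t\ge0:f(\theta_t)<\eps\}.
\]

\begin{theorem}[{\cite[Theorem 3.6]{W}}]\label{thm W}
Assume (A1)--(A4), $0<\eta<\eta^*$, $\E f(\theta_0)<\infty$ and the following.
\begin{enumerate}
\item[(T)] $N\neq\emptyset$, and $\dist(\cdot,N)<R$ on $\{f\le S\}$ for some $R$.
\item[(O)] $g=\nabla f+\sqrt{\sigma f}\,Y_{\theta,\xi}$ with $\sigma>0$, and $\P(Y_{\theta,\xi}\in B_r(y))\ge\psi(|y|,r)$ for all $\theta,y,r$, where $\psi$ is continuous and positive.
\end{enumerate}
Then $\limsup_{t\to\infty}\rho^{-t}f(\theta_t)<\infty$ almost surely for every $\rho\in(\rho_\eta,1)$.\footnote{The statement in the arXiv version of \cite{W} has an additional $\lambda$ in the denominator of the last term of $\rho_\eta$. We use the value which is derived in the proof of Theorem 3.1 there.}
\end{theorem}

We do not use this theorem, but we do use the standard one-step estimate behind it. By (A1),
\begin{equation}\label{eq descent}
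f(\theta+v)\le f(\theta)+\nabla f(\theta)\cdot v+\tfrac{C_L}2|v|^2,\qquad\text{and hence}\qquad|\nabla f|^2\le2C_Lf,
\end{equation}
as one sees by choosing $v=-\nabla f(\theta)/C_L$. Choosing $v=-\eta g$ gives
\begin{equation}\label{eq one step}
\E_\theta f(\theta_1)\le\Big(1+\frac{C_L\sigma\eta^2}2\Big)f(\theta)-\eta\Big(1-\frac{C_L\eta}2\Big)|\nabla f(\theta)|^2.
\end{equation}
We say that SGD \emph{converges linearly} if, almost surely, $\theta_t$ converges to a point of $N$ and $\sup_t\rho^{-t}f(\theta_t)<\infty$ for every positive $\rho\ge\rho_\eta$.

\subsection{Mini-batch noise}

Our main interest is in the following setting.
\begin{enumerate}
\item[(M)] $f=\frac1n\sum_{i=1}^nf_i$, where $f_i\ge0$ and $\nabla f_i$ is $L$-Lipschitz, and $f$ satisfies (A2) and (A3). The estimator is $g(\theta,\xi)=\frac1b\sum_{j=1}^b\nabla f_{i_j}(\theta)$, where the batch $\xi=(i_1,\dots,i_b)$ is uniformly distributed on $\{1,\dots,n\}^b$.
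\end{enumerate}
The batch size $b\ge1$ is arbitrary and fixed. By \eqref{eq descent},
\begin{equation}\label{eq basic}
|\nabla f_i|^2\le2Lf_i\le2Lnf,\qquad\E|g|^2\le2Lf,\qquad\sqrt f\ \text{ is }\sqrt{L/2}\text{-Lipschitz}.
\end{equation}
In particular, (A1) and (A4) hold with $C_L=L$ and $\sigma=2L/b$. The covariance of $g$ has rank at most $n-1$, and (O) fails.

\subsection{Traps and curricula}

Assume (M). A \emph{trap} is a non-empty closed set $\T\subseteq\R^m\setminus N$ such that
\begin{equation}\label{eq trap}
\nabla f_i(\theta)\cdot(y-\theta)\ge0\quad\text{for all }i,\text{ whenever }y\in\R^m\text{ and }\theta\text{ is a point of }\T\text{ nearest to }y.
\end{equation}
For a smooth domain, this says that \emph{every} sample loss has a non-negative outer normal derivative on the whole boundary. A potential well only requires this of the average.

Borrowing a term from \cite{BLCW}, we call an absolutely continuous curve $\gamma:[0,H]\to\R^m$ a \emph{curriculum} of duration $H$ if
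\[
\dot\gamma(s)=-\sum_{i=1}^n\omega_i(s)\nabla f_i(\gamma(s))\quad\text{almost everywhere}
\]
for measurable weights $\omega_i\ge0$ with $\sum_i\omega_i=1$. The gradient flow of $f$ is an example. By \eqref{eq basic} and Gronwall's inequality, every curriculum satisfies
\begin{equation}\label{eq growth}
|\dot\gamma|^2\le2Lnf(\gamma),\qquad f(\gamma(s))\le e^{2L\sqrt n|s-s'|}f(\gamma(s')).
\end{equation}
Let $\T^*$ be the set of points from which no curriculum reaches $\{f<\eps\}$. The first part of the next lemma is the invariance theorem of Bony and Brezis \cite{Bo,Br}.

\begin{lemma}\label{lem traps}
Assume (M).
\begin{enumerate}
\item For a closed set, the following are equivalent: it satisfies \eqref{eq trap}; no curriculum leaves it; it is forward invariant under the gradient flow of each $f_i$.
\item Every trap is contained in $\{f\ge\eps\}$ and meets $\{f\le S\}$.
\item $\T^*$ contains every trap, and is a trap unless it is empty. From the points of a compact set disjoint from $\T^*$, curricula of uniformly bounded duration reach $\{f<\eps\}$.
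\end{enumerate}
\end{lemma}

\begin{proof}
{\bf First claim.} Assume \eqref{eq trap}, let $\gamma$ be a curriculum and put $d(s)=\dist(\gamma(s),\T)^2$. This function is Lipschitz. For almost every $s$ and a point $\theta\in\T$ nearest to $\gamma(s)$,
\[
d'=-2\sum_i\omega_i\nabla f_i(\gamma)\cdot(\gamma-\theta)\le-2\sum_i\omega_i\nabla f_i(\theta)\cdot(\gamma-\theta)+2Ld\le2Ld.
\]
So $d(0)=0$ implies $d\equiv0$. The second property trivially implies the third. If the third holds and $\theta$ is nearest to $y$, then $|\gamma(s)-y|^2$ is minimal at $s=0$ along the gradient flow of $f_i$ from $\theta$. Differentiating gives \eqref{eq trap}.

{\bf Second claim.} Along the gradient flow of $f$, the value of $f$ decays exponentially as long as it exceeds $S$. It also decays exponentially once it is below $\eps$. In that case the flow has finite length by \eqref{eq growth} and converges to a point of $N$.

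{\bf Third claim.} Weights which lead from $\theta$ into the open set $\{f<\eps\}$ do the same from a neighborhood of $\theta$. This gives the statement on compact sets and shows that $\T^*$ is closed. No curriculum leaves $\T^*$, since curricula can be concatenated. The rest follows from the first two claims.
\end{proof}

In overparametrized problems the set $\{f\le S\}$ is typically unbounded, and an obstacle may form at infinity. A \emph{limit problem} is a $C^1_{loc}$-limit of translates $(f_1(\cdot+z_k),\dots,f_n(\cdot+z_k))$ with $f(z_k)\le S$. By \eqref{eq basic} and the Arzel\`a--Ascoli theorem, every such sequence has a convergent subsequence. Limit problems satisfy (M) with the same constants. They always include a translate of the original problem, and if $\{f\le S\}$ is bounded, they are all translates of it.

\section{Global convergence with bounded and low rank noise}\label{sec main}

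\subsection{A criterion at fixed learning rate}

We first determine what is needed in place of (T) and (O) for general noise.

\begin{theorem}\label{thm fixed}
Assume (A1)--(A4) and $0<\eta<\eta^*$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There are $T\in\N$ and $p>0$ such that $\P_\theta(\tau\le T)\ge p$ whenever $f(\theta)\le S$.
\item There is $K>1$ such that
\begin{equation}\label{eq mean}
\E_\theta f(\theta_t)\le K\Big(1-\frac1K\Big)^tf(\theta)\qquad\text{for all }\theta\in\R^m,\ t\ge0.
\end{equation}
\end{enumerate}
If they hold, SGD converges linearly from every initial condition.
\end{theorem}

The proof, with an explicit $K$, is in Appendix \ref{app fixed}.

\begin{remark}
Theorem \ref{thm W} is the case $T=1$. Indeed, let $\eps\le f(\theta)\le S$ and choose $\theta'\in N$ with $|\theta-\theta'|<R$. By \eqref{eq descent}, $f<\eps$ on $B_r(\theta')$ for $r=\sqrt{2\eps/C_L}$. The next iterate lies in this ball if $Y_{\theta,\xi}$ lies in a certain ball of radius at least $r/(\eta\sqrt{\sigma S})$, whose center has norm at most $(R+\eta\sqrt{2C_LS})/(\eta\sqrt{\sigma\eps})$. By (O), the probability of this is bounded below. So even under the original hypotheses we gain \eqref{eq mean}, which \cite{W} obtains only under a global \L{}ojasiewicz inequality.
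\end{remark}

\subsection{One favorable direction is enough}

In the next result, a comparison function has to decrease with positive probability. It may well increase on average.

\begin{theorem}\label{thm guide}
Assume (A1)--(A4). Let $V:\R^m\to[0,\infty)$, $q:\R^m\to\R^m$ and $M,a,G,p>0$ be such that
\begin{enumerate}
\item $V(\theta+v)\le V(\theta)+q(\theta)\cdot v+\frac12|v|^2$ for all $\theta,v$,
\item $V\le M$ on $\{f\le S\}$, and
\item $\P\big(q(\theta)\cdot g(\theta,\xi)\ge a,\ |g(\theta,\xi)|\le G\big)\ge p$ whenever $V(\theta)\le M$ and $f(\theta)\ge\eps$.
\end{enumerate}
If $0<\eta<\min\{\eta^*,a/G^2\}$, then \eqref{eq mean} holds and SGD converges linearly from every initial condition. For small $\eta$, one can take $K=e^{C/\eta}$.
\end{theorem}

\begin{proof}
On the event in (3), one step lowers $V$ by at least $a\eta/2$. Let $T=\lfloor2M/(a\eta)\rfloor+1$ and $f(\theta_0)\le S$. With probability at least $p^T$, such a decrease occurs at every time $t<\min\{\tau,T\}$. Since $V\ge0$, this forces $\tau\le T$. Apply Theorem \ref{thm fixed}. The bound on $K$ follows from \eqref{eq K}, where $1-\rho$ and $1-\bar\rho$ can be taken of order $\eta$.
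\end{proof}

\begin{corollary}\label{cor direction}
Assume (A1)--(A4) and (T), with $g=\nabla f+\sqrt{\sigma f}\,Y_{\theta,\xi}$. For $\theta\notin N$, let $\nu(\theta)$ be the unit vector pointing from a nearest point of $N$ to $\theta$. Suppose that
\[
\inf_{\theta\notin N}\P\big(Y_{\theta,\xi}\cdot\nu(\theta)\ge c_1,\ |Y_{\theta,\xi}|\le c_2\big)>0\qquad\text{for some }c_2\ge c_1>\sqrt{2C_L/\sigma}.
\]
Then the conclusions of Theorem \ref{thm guide} hold for all small $\eta$.
\end{corollary}

\begin{proof}
Take $d=\dist(\cdot,N)$, $V=d^2/2$, $q=d\nu$ (with $q=0$ on $N$) and $M=R^2/2$. On $\{V\le M,\,f\ge\eps\}$ we have $\eps\le f\le C_Ld^2/2\le C_LR^2/2$. On the given event, $g$ is therefore bounded, and $q\cdot g\ge d\sqrt f\,(c_1\sqrt\sigma-\sqrt{2C_L})$ is bounded away from zero.
\end{proof}

\begin{example}\label{ex sharp}
The corollary covers (O). If $\sigma>2C_L$, it also covers the rank one noise $Y=\pm\nu(\theta)$ and noise which is uniform on the unit sphere, for every landscape of Theorem \ref{thm W}.

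The threshold $2C_L$ is sharp. Let $u=\alpha+\frac{C_L}2|\theta|^2$ and $v=\frac{C_L}2|\theta-4e|^2$, with $|e|=1$ and $\alpha>0$ small. Let $\chi$ be smooth and convex with $\chi(s)=|s|$ for $|s|\ge\alpha$. The smoothed minimum $f=\frac12(u+v-\chi(u-v))$ has $D^2f\le C_LI$, because $u-v$ is affine. It equals $v$ near its only zero $4e$, and $\nabla f=C_L\theta+O(1)$. So (A1)--(A3) and (T) hold. On the unit ball $f=u$. If $|Y|\le1$, $\eta\le1/C_L$ and $|\theta_t|\le1$, then
\[
|\theta_{t+1}|\le1-\eta C_L+\eta\sqrt{\sigma(\alpha+C_L/2)}.
\]
For $\sigma<2C_L$ and small $\alpha$, SGD never leaves the closed unit ball.
\end{example}

\subsection{The geometric characterization for mini-batch SGD}

For $\delta\in(0,1)$, a \emph{$\delta$-tilt} is a function $\varphi\in C_c^\infty(\R^m)$ with $|\varphi|\le\delta f$ and $|\nabla\varphi|\le\delta\sqrt f$. \emph{Tilted SGD} is mini-batch SGD for the sample losses $f_i+\varphi$. A tilt changes neither the noise nor the global minimizers, and $\varphi=0$ is allowed.

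\begin{theorem}\label{thm main}
Assume (M). The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item No limit problem has a trap. If $\{f\le S\}$ is bounded, this means that there is no trap.
\item There is $H<\infty$ such that from every point of $\{f\le S\}$, some curriculum of duration at most $H$ reaches $\{f<\eps\}$.
\item There are $\delta,\eta_0,C>0$ such that for every $\eta\le\eta_0$ and every $\delta$-tilt, tilted SGD satisfies \eqref{eq mean} with $K=e^{C/\eta}$.
\item There are $\delta>0$ and arbitrarily small learning rates for which tilted SGD satisfies $f(\theta_t)\to0$ in probability, uniformly over all $\delta$-tilts and all initial points in $\{f\le S\}$.
\end{enumerate}
If they hold, then for every sufficiently small $\eta$, mini-batch SGD converges linearly from every initial condition.
\end{theorem}

\begin{proof}[Proof sketch]
Conditions (a) and (b) are equivalent by compactness. Given a curriculum, a rounding procedure produces $O(1/\eta)$ batches along which SGD follows it. This sequence has probability at least $e^{-C/\eta}$, which leads to (c). If (b) fails, we construct a tilt which cancels the discretization error of SGD at each point it can visit. Tilted SGD then stays close to points which are reached by curricula, so (d) fails.
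\end{proof}

The complete argument is in Appendix \ref{app main}.

\begin{remark}
Condition (a) does not involve the batch size or the rank of the noise. It replaces (T) as well as (O). Some condition is indispensable for all $m$ and $n$. If a closed ball misses $N$ and every $f_i$ has a positive outer normal derivative on its boundary, then SGD with small $\eta$ never leaves the ball, even without a tilt. Tilts are used in the converse because the discretization error alone might carry SGD out of a thin or curved trap. We make no claim about such escapes.
\end{remark}

\begin{remark}
The order of $K$ is optimal. Start SGD at a non-degenerate spurious minimizer $z$ and let $X_t=|\theta_t-z|^2$. For small fixed $r$ and small $\eta$, the increments of $X_t$ are $O(\eta)$ while $X_t\le r^2$, and have conditional mean at most $-c\eta$ while $r^2/4\le X_t\le r^2$. By the Azuma--Hoeffding inequality, the probability of climbing from below $r^2/2$ to above $r^2$ within this range during $k$ given steps is at most
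\[
\exp\Big(-\frac{(r^2/2+ck\eta)^2}{Ck\eta^2}\Big)\le e^{-c'/\eta}.
\]
So SGD leaves the ball by time $t$ with probability at most $t^2e^{-c'/\eta}$, and \eqref{eq mean} forces $K\ge e^{c''/\eta}$. For non-degenerate noise, sharp exponents are given in \cite{AIMM}.
\end{remark}

\section{Three applications}\label{sec applications}

In this section $f_i=\frac12r_i^2$, where $r_i(\theta)=h(\theta,x_i)-y_i$ is the residual of a model $h$ at the $i$-th data point. The algorithm is plain mini-batch SGD.

\subsection{Overparametrized regression}

The usual route to global convergence is to assume that $\nabla r_1,\dots,\nabla r_n$ are uniformly linearly independent throughout the region of interest \cite{LZB}. This rules out spurious critical points there. We need the independence of $k$ gradients only where the first $k-1$ samples are already almost fitted.

\begin{theorem}\label{thm over}
Assume that $r_i\in C^1$, $|\nabla r_i|\le G$, the $\nabla f_i$ are Lipschitz, and (A3) holds. Suppose there are $\mu,\kappa>0$ such that for $k=1,\dots,n$,
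\[
|r_1(\theta)|,\dots,|r_{k-1}(\theta)|\le\kappa\qquad\Longrightarrow\qquad\Big|\sum_{i\le k}a_i\nabla r_i(\theta)\Big|\ge\mu|a|\quad\text{for all }a\in\R^k.
\]
Then (M) and the conditions of Theorem \ref{thm main} hold.
\end{theorem}

\begin{proof}
Let $\eps=\kappa^2/(2n)$ and enlarge $S$ if necessary. On $\{f<\eps\}$ all residuals are smaller than $\kappa$, so (A2) holds with $\lambda=2\mu^2/n$. Choose $1=\omega_1\ge\dots\ge\omega_n>0$ recursively so that
\[
nG\sqrt{2nS\omega_{k+1}}\le\frac{\mu\kappa\,\omega_k}{2\sqrt n},
\]
and set $F=\sum_i\omega_if_i\le nf$. Up to a constant rescaling of time, the gradient flow of $F$ is a curriculum. If it starts in $\{f\le S\}$, it stays in $\{F\le nS\}$, where $\omega_i|r_i|\le\sqrt{2nS\omega_i}$. At a point of this set with $f\ge\eps$, there is a first index $k$ with $|r_k|\ge\kappa/\sqrt n$. Then
\[
|\nabla F|\ge\Big|\sum_{i\le k}\omega_ir_i\nabla r_i\Big|-G\sum_{i>k}\omega_i|r_i|\ge\frac{\mu\kappa\,\omega_k}{2\sqrt n}\ge\frac{\mu\kappa\,\omega_n}{2\sqrt n}.
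\]
So $F$ decreases at a fixed rate until $f<\eps$, which proves (b).
\end{proof}

\begin{example}
Let $m\ge3$ and let $u,v$ be the first two coordinates of $\theta$. Take $r_1=u$ and $r_2=v+\psi(\theta)$ with any $\psi\in C_c^\infty(\{u>1\})$. Theorem \ref{thm over} applies with $\mu=\kappa=1$. The set $N$ is a subspace of dimension $m-2$, and the noise has rank at most one. On a closed ball in $\{u>1\}$, we can make $f$ equal to any smooth function larger than $u^2/4$, with as many spurious minima as we like.
\end{example}

\subsection{Generic models with an output bias}

With enough data, the absence of traps is typical. Let $X\subseteq\R^d$, $d\ge2$, be non-empty, open, bounded and convex. Write $\theta=(w,\beta)\in\R^{m-1}\times\R$ and consider $h_0\in C^\infty(\R^m\times X)$ such that
\begin{itemize}
\item $\inf\partial_\beta h_0>0$, and
\item $h_0(\theta,x)=\theta\cdot\psi(x)$ for $\theta$ outside of a fixed ball, where the components $\psi_1,\dots,\psi_m$ are linearly independent functions on $X$.
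\end{itemize}
On any given bounded set of parameters, every smooth model $\beta+u(w,x)$ on $\R^m\times\R^d$ agrees with such an $h_0$. To see this, take $\psi$ to be a polynomial map with $\psi_m=1$ and cut off the difference of the model and $\theta\cdot\psi$, slowly in $\beta$. This includes deep networks with smooth activation.

\begin{theorem}\label{thm generic}
For Lebesgue-almost every sufficiently small polynomial $Q$ of degree at most $3m+2$, the model
\[
h(\theta,x)=h_0(\theta,x)+e^{-|\theta|^2}Q(\theta,x)
\]
has the following property. For every $\theta^*\in\R^m$ and every sequence $(x_i)$ which is dense in $X$, there is $n_0$ such that for all $n\ge n_0$, the problem with labels $y_i=h(\theta^*,x_i)$ satisfies (M) and the conditions of Theorem \ref{thm main}, with $N=\{\theta^*\}$.
\end{theorem}

Independent samples from a distribution of full support are almost surely dense. The perturbation does not work by removing spurious minima, since non-degenerate ones survive it. Instead, \eqref{eq trap} forces a directional derivative of $h$ to vanish wherever the residual changes sign, and this is infinitely many conditions. The proof is in Appendix \ref{app generic}.

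\subsection{Phase retrieval}

Let $h(\theta,x)=\sqrt{1+(x\cdot\theta)^2}$ and $y_i=h(\theta^*,x_i)$. This is a smoothed amplitude loss, similar to that of \cite{GSWX}, for recovering $\pm\theta^*$ from the numbers $|x_i\cdot\theta^*|$. For the non-smooth amplitude loss and random measurements, SGD is known to converge from a good initialization \cite{JG,TV1}, and from an arbitrary one if every step uses a fresh measurement \cite{TV2}. Those results come with polynomial time bounds. Ours does not, but it applies to every fixed set of measurements for which the problem is well posed.

\begin{theorem}\label{thm phase}
Let $x_1,\dots,x_n\in\R^m\setminus\{0\}$ be such that every $\theta$ is determined up to sign by $(|x_i\cdot\theta|)_{i\le n}$. For every $\theta^*$ outside of a finite union of proper subspaces and all sufficiently small $\eta$, SGD converges linearly to $\theta^*$ or $-\theta^*$ from every $\theta_0\ne0$.
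\end{theorem}

The proof is in Appendix \ref{app phase}. Here the origin is a trap, but it is the only one and it is repelling.

\begin{example}
The hypothesis holds for $2m-1$ vectors in general position, and for no smaller number \cite{BCE}. Let $x_1,\dots,x_m$ be the standard basis, so that $f_1+\dots+f_m$ has $2^m$ non-degenerate minimizers. If the other $m-1$ vectors are short, these persist as local minimizers of $f$. Thus SGD succeeds in the presence of $2^m-2$ spurious minima.
\end{example}

\section{Conclusion}

The global convergence theorem of \cite{W} needs neither unbounded noise nor noise of full rank. For mini-batch SGD, stable convergence at small learning rates is decided by the sets which confine all sample losses at once. Several questions remain.

\begin{enumerate}
\item Symmetries create traps. The subspace on which two neurons coincide is one, unless it contains a global minimizer, and such subspaces can attract SGD \cite{CKYG}. When does SGD avoid a thin trap from almost every initial point? We only treat the one in Theorem \ref{thm phase}.
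\item The admissible learning rates in Section \ref{sec applications} and the sample size $n_0$ are not quantified. It would be useful to know how they depend on the dimension.
\item Like \cite{W}, we rely on global smoothness and on (A3). Deep networks need not have these properties unless they are modified at large parameters.
\end{enumerate}

\appendix

\section{Proof of Theorem \ref{thm fixed}: Fixed learning rate}\label{app fixed}

In order to cover tilted SGD as well, we consider any Markov chain on $\R^m$ whose transition operator $Pu(\theta)=\E_\theta u(\theta_1)$ satisfies
\begin{equation}\label{eq drift}
\begin{gathered}
Pf\le\rho f\ \text{ on }\{f<\eps\},\qquad Pf\le\bar\rho f\ \text{ on }\{f>S\},\\
Pf\le Af\quad\text{and}\quad\E_\theta|\theta_1-\theta|^2\le Af(\theta)\ \text{ everywhere},
\end{gathered}
\end{equation}
with $\rho,\bar\rho\in(0,1)$ and $A<\infty$. The truncated loss $W=\min\{f,\eps\}$ then satisfies
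\begin{equation}\label{eq W}
PW\le W\ \text{ everywhere},\qquad PW\le\rho W\ \text{ on }\{f<\eps\}.
\end{equation}

\begin{lemma}\label{lem mean}
If \eqref{eq drift} and condition (i) of Theorem \ref{thm fixed} hold, then \eqref{eq mean} holds with
\begin{equation}\label{eq K}
K=\frac1{1-\bar\rho}\left(1+\frac{AS(T+1)}{\eps\,p\,(1-\rho)}\right).
\end{equation}
\end{lemma}

\begin{proof}
{\bf First step.} Let $u=W1_{\{f\le S\}}$. We claim that
\[
p(1-\rho)\,u\le W-P^{T+1}W.
\]
Where $f<\eps$ or $f>S$, this follows directly from \eqref{eq W}. If $\eps\le f(\theta)\le S$, then $W(\theta)=\eps$. The Markov property at $\tau$ and \eqref{eq W} give
\[
\E_\theta W(\theta_{T+1})\le\rho\eps\,\P_\theta(\tau\le T)+\eps\,\P_\theta(\tau>T)\le\eps\big(1-p(1-\rho)\big),
\]
which proves the claim. Applying $P^t$ and telescoping, we get
\[
p(1-\rho)\sum_{t\ge0}P^tu\le\sum_{t=0}^TP^tW\le(T+1)f.
\]

{\bf Second step.} Since $f\le(S/\eps)W$ on $\{f\le S\}$, we have $Pf\le\bar\rho f+(AS/\eps)u$. The partial sums $U_J=\sum_{t\le J}P^tf$ are finite and satisfy
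\[
U_J\le f+\bar\rho\,U_J+\frac{AS}\eps\sum_{t\ge0}P^tu.
\]
Thus $U=\sum_{t\ge0}P^tf$ obeys $f\le U\le Kf$. As in Datko's theorem \cite{D}, it follows that $PU=U-f\le(1-1/K)U$, and so $P^tf\le P^tU\le K(1-1/K)^tf$.
\end{proof}

\begin{lemma}\label{lem as}
Assume \eqref{eq drift}. From every initial point, the chain visits $\{f\le S\}$ infinitely often almost surely. Let $D$ be a Borel set with $\inf_{\theta\in D}\P_\theta(\tau<\infty)>0$. Almost surely on the event that $D$ is visited infinitely often, $\theta_t$ converges to a point of $N$ and $\sup_t\rho^{-t}f(\theta_t)<\infty$.
\end{lemma}

\begin{proof}
Iterating \eqref{eq drift} gives $\P_\theta(f(\theta_s)>S\text{ for all }s\le t)\le\bar\rho^{\,t}f(\theta)/S$. With the Markov property, this proves the first claim.

Let $E$ be the event that $f(\theta_t)<\eps$ for all large $t$. If $f(\theta)<\eps$, the maximal inequality for the supermartingale $W(\theta_t)$ gives
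\[
\P_\theta\big(f(\theta_t)\ge\eps\text{ for some }t\ge1\big)\le PW(\theta)/\eps\le\rho.
\]
Hence $\P_\theta(E)$ is bounded below by a positive constant on $D$. By L\'evy's zero-one law, $\P_{\theta_t}(E)\to1_E$. So $E$ occurs almost surely if $D$ is visited infinitely often.

Fix $s$ and let $I_t$ be the indicator of $\{f(\theta_j)<\eps\text{ for }s\le j\le t\}$. Then $(\rho^{-t}f(\theta_t)I_t)_{t\ge s}$ is a non-negative supermartingale, hence almost surely bounded. Moreover $\E[|\theta_{t+1}-\theta_t|I_t]\le(A\eps\rho^{t-s})^{1/2}$ is summable. Both conclusions thus hold almost surely where $I_t=1$ for all $t\ge s$. The union of these events over $s$ is $E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm fixed}]
By \eqref{eq descent} and \eqref{eq one step}, SGD with $\eta<\eta^*$ satisfies \eqref{eq drift} for any $\rho,\bar\rho\in(0,1)$ with $\rho\ge\rho_\eta$ and $\bar\rho\ge1-\Lambda\eta+C_L(\Lambda+\sigma)\eta^2/2$. The constant $A$ can be chosen independently of $\eta$. So (i) implies (ii) by Lemma \ref{lem mean}, and it implies linear convergence by Lemma \ref{lem as} with $D=\{f\le S\}$. Conversely, assume (ii) and choose $T$ with $K(1-1/K)^TS\le\eps/2$. Markov's inequality gives (i) with $p=1/2$.
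\end{proof}

\section{Proof of Theorem \ref{thm main}: Mini-batch noise}\label{app main}

We assume (M) and first show that SGD can follow any curriculum. The rounding is the greedy rule for the assignment problem studied in \cite{Ti}.

\begin{lemma}\label{lem track}
For every $H$ there are $\delta,\eta_0,H'>0$ with the following property. Suppose that a curriculum of duration at most $H$ leads from $\theta\in\{f\le S\}$ to $\{f<\eps\}$. Then for all $\eta\le\eta_0$ and all $\delta$-tilts, tilted SGD satisfies
\[
\P_\theta(\tau\le T)\ge n^{-bT},\qquad T=\lfloor H'/\eta\rfloor.
\]
\end{lemma}

\begin{proof}
Let $\eta\le1$ and $H'=H+\lambda^{-1}\log4+1$. Extend the curriculum $\gamma$ to $[0,H']$ by the gradient flow of $f$ and write $\gamma_t=\gamma(t\eta)$. By (A2), $f(\gamma_T)<\eps/4$. All constants below depend only on $n,L,S,H'$. By \eqref{eq basic} and \eqref{eq growth}, $f(\gamma)$, $\dot\gamma$ and $\nabla f_i(\gamma)$ are bounded. Hence
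\[
\gamma_{t+1}=\gamma_t-\eta\sum_i\bar\omega_{t,i}\nabla f_i(\gamma_t)+O(\eta^2),\qquad\bar\omega_t=\frac1\eta\int_{t\eta}^{(t+1)\eta}\omega(s)\,\mathrm ds.
\]
Set $d_0=0\in\R^n$. Let $i_t$ be the index of a largest coordinate of $d_t+\bar\omega_t$, and put $d_{t+1}=d_t+\bar\omega_t-e_{i_t}$. The coordinates of $d_t$ sum to zero. They stay above $-1$, because $1$ is only ever subtracted from a positive number. Thus $\sum_i|d_{t,i}|\le2n$.

With probability $n^{-bT}$, the batch at time $t$ is $(i_t,\dots,i_t)$ for all $t<T$. On this event, put $\Delta_t=\theta_t-\gamma_t$. By \eqref{eq basic}, $|\nabla\varphi(\theta_t)|\le C\delta(1+|\Delta_t|)$, so
\[
\Delta_{t+1}=\Delta_t+\eta\sum_i(d_{t+1,i}-d_{t,i})\nabla f_i(\gamma_t)+O\big(\eta(|\Delta_t|+\eta+\delta)\big).
\]
The corrected error $\zeta_t=\Delta_t-\eta\sum_id_{t,i}\nabla f_i(\gamma_t)$ satisfies $\zeta_0=0$ and $|\zeta_t-\Delta_t|\le C\eta$. Since $|\nabla f_i(\gamma_{t+1})-\nabla f_i(\gamma_t)|\le C\eta$, we obtain
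\[
|\zeta_{t+1}|\le(1+C\eta)|\zeta_t|+C\eta(\eta+\delta).
\]
Hence $|\Delta_T|\le C(\eta+\delta)$ and $\sqrt{f(\theta_T)}\le\sqrt\eps/2+C(\eta+\delta)$. This is less than $\sqrt\eps$ for small $\eta_0$ and $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
{\bf Equivalence of (a) and (b).} Let $(\tilde f_i)$ be the limit problem along $(z_k)$, with average $\tilde f$. Fix a starting point $y$ and a duration. By \eqref{eq growth}, the corresponding curricula of the translates $f_i(\cdot+z_k)$ and of the limit problem all stay in one ball. By Gronwall's inequality, the distance between the two curricula with the same weights tends to zero as $k\to\infty$, uniformly in the weights.

If (b) fails, there are $z_k\in\{f\le S\}$ from which no curriculum of duration at most $k$ reaches $\{f<\eps\}$. Pass to a limit problem. By the comparison above, none of its curricula leads from $0$ to $\{\tilde f<\eps\}$. So it has a trap by Lemma \ref{lem traps}.

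If (b) holds, take any limit problem and any $y$. The values $f(y+z_k)$ are bounded. From $y+z_k$, follow the gradient flow into $\{f\le S\}$, then a curriculum given by (b), and then the gradient flow again. This reaches $\{f\le\eps/2\}$ at a time which can be chosen independently of $k$. For large $k$, the same weights lead from $y$ to $\{\tilde f<\eps\}$ in the limit problem. By Lemma \ref{lem traps}, it has no trap.

{\bf (b) implies (c) and linear convergence.} By \eqref{eq basic}, $\E|g+\nabla\varphi|^2\le(4L+2)f$. By \eqref{eq descent}, tilted SGD therefore satisfies
\[
Pf\le f-\eta|\nabla f|^2+\eta\big(\delta\sqrt{2L}+L(2L+1)\eta\big)f.
\]
For small $\delta$ and $\eta$, this gives \eqref{eq drift} with $\rho=1-\lambda\eta/2$, $\bar\rho=1-\Lambda\eta/2$ and $A=2$. Lemma \ref{lem track} provides $T\le H'/\eta$ and $p=n^{-bT}$. So the constant \eqref{eq K} is at most $e^{C/\eta}$, and \eqref{eq mean} remains true when $K$ is increased. For $\varphi=0$ and $\eta<\eta^*$, linear convergence follows from Theorem \ref{thm fixed}.

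{\bf (c) implies (d).} This is Markov's inequality.

{\bf (d) implies (b).} Let $\alpha=\delta/8$ and choose a learning rate as in (d) such that
\[
L\eta\le1,\qquad L\eta\big(\alpha+\sqrt{2Ln}\big)e^{L\sqrt n\,\eta}\le\alpha,\qquad\alpha\eta\sqrt{L/2}\le\tfrac12.
\]
There is $T$ such that $\P_\theta(f(\theta_T)<\eps/4)>0$ for all $\delta$-tilts and all $\theta\in\{f\le S\}$. We claim that (b) holds with $H=T\eta$. Suppose that it fails at $\theta$.

We construct finite sets $\{\theta\}=Z_0\subseteq\dots\subseteq Z_T$ and a map $\pi$ on $Z_T$. For $y\in Z_t$, the point $\pi(y)$ will be reached from $\theta$ by a curriculum of duration at most $t\eta$, and
\begin{equation}\label{eq shadow}
|y-\pi(y)|\le\alpha\eta\sqrt{f(\pi(y))}.
\end{equation}
Set $\pi(\theta)=\theta$. To obtain $Z_{t+1}$, add to $Z_t$ the points $y'=\pi(y)-\eta g(y,\xi)$ for all $y\in Z_t$ and all batches $\xi$. For each new point $y'$, fix one such pair $(y,\xi)$. Let $\pi(y')$ be the position at time $\eta$ of the flow of $-g(\cdot,\xi)$ from $\pi(y)$. This flow is a curriculum. As $L\eta\le1$, it differs from its Euler step by at most $L\eta^2|g(\pi(y),\xi)|$. So
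\[
|y'-\pi(y')|\le L\eta|y-\pi(y)|+L\eta^2|g(\pi(y),\xi)|\le L\eta^2\big(\alpha+\sqrt{2Ln}\big)\sqrt{f(\pi(y))}.
\]
By \eqref{eq growth} and the choice of $\eta$, this gives \eqref{eq shadow} for $y'$.

By assumption, $f(\pi(y))\ge\eps$ for all $y\in Z_T$. From \eqref{eq basic} and \eqref{eq shadow}, we get $f(y)\ge f(\pi(y))/4\ge\eps/4$. The vectors $v_y=(y-\pi(y))/\eta$ thus satisfy $|v_y|\le\frac\delta4\sqrt{f(y)}$. Take $\chi\in C_c^\infty(B_1(0))$ with $0\le\chi\le1$, $\chi(0)=1$ and $|\nabla\chi|\le2$, and set
\[
\varphi(z)=\sum_{y\in Z_T}v_y\cdot(z-y)\;\chi\Big(\frac{z-y}s\Big).
\]
For small $s$ the balls $B_s(y)$ are disjoint, and on each of them $|\nabla\varphi|\le3|v_y|$ and $|\varphi|\le s|v_y|$. So $\varphi$ is a $\delta$-tilt for small $s$, and $\nabla\varphi(y)=v_y$. The tilted step from $y\in Z_t$, $t<T$, leads to
\[
y-\eta g(y,\xi)-\eta v_y=\pi(y)-\eta g(y,\xi)\in Z_{t+1}.
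\]
Hence $\theta_T\in Z_T\subseteq\{f\ge\eps/4\}$ for every sequence of batches. This contradicts the choice of $T$.
\end{proof}

\section{Proof of Theorem \ref{thm generic}: Generic models}\label{app generic}

We take $Q$ so small that $\inf\partial_\beta h>0$, and write $\partial_vh=v\cdot\nabla_\theta h$. The first step is a dimension count with polynomial perturbations, a method familiar from \cite{HSY}.

\begin{lemma}\label{lem generic}
For almost every $Q$, the following hold for all $\theta\ne\theta^*$ and $v\ne0$, where $r=h(\theta,\cdot)-h(\theta^*,\cdot)$ and $u=\partial_vh(\theta,\cdot)$.
\begin{enumerate}
\item Neither $r$ nor $u$ vanishes identically on $X$.
\item If $r$ takes both signs on $X$, then $ru<0$ somewhere in $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=3m+1$. For distinct $z_1,\dots,z_k\in X$, the affine map
\[
Q\mapsto\big(r(z_j),u(z_j)\big)_{j\le k}\in\R^{2k}
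\]
is onto. To see this, take $Q=\sum_jp_j(\theta)L_j(x)$, where $L_j$ has degree $k-1$, equals one at $z_j$ and vanishes at the other points. A quadratic polynomial $p_j$ can have any value and gradient at $\theta$ and any value at $\theta^*$. The same is then true of $e^{-|\cdot|^2}p_j$.

Now consider $\ell$ smooth equations in $Q$ and in fewer than $\ell$ further unknowns, whose derivative in $Q$ is onto. The solutions form a manifold of smaller dimension than the space of polynomials. Its projection to that space is a null set, so for almost every $Q$ there is no solution.

{\bf First claim.} Fix the $z_j$. Apply the count to the $k$ equations $r(z_j)=0$ in the $2m$ unknowns $(\theta,\theta^*)$, and to the $k$ equations $u(z_j)=0$ in $(\theta,v)$.

{\bf Second claim.} Fix $k$ pairwise disjoint segments in $X$ with rational endpoints, and let $z_j$ vary in the interior of the $j$-th one. The system $r(z_j)=u(z_j)=0$ has $2k$ equations and $3m+k<2k$ further unknowns. There are countably many families of segments, so for almost every $Q$ none of these systems is solvable.

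Suppose that $r$ takes both signs and $ru\ge0$ on $X$. Choose a segment with rational endpoints which starts in $\{r>0\}$ and ends in $\{r<0\}$. As $d\ge2$, there are $k$ disjoint rational translates with the same property. Parametrize one of them by $s\in[0,1]$ and let
\[
s_2=\inf\{s:r(s)<0\},\qquad s_1=\sup\{s<s_2:r(s)>0\}.
\]
Then $r=0$ on $[s_1,s_2]$, while $u(s_1)\ge0\ge u(s_2)$. So $r$ and $u$ have a common zero inside each segment, which we have excluded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm generic}]
{\bf Step 1: the standing assumptions.} Each $f_i$ is a quadratic polynomial plus a Schwartz function, so $\nabla f_i$ is Lipschitz. For large $n$, the vectors $\psi(x_1),\dots,\psi(x_n)$ span $\R^m$. The quadratic part of $f$ is then positive definite, so $f$ has compact sublevel sets and satisfies (A3).

By Lemma \ref{lem generic}(1), the vectors $\nabla_\theta h(\theta^*,x_i)$ also span $\R^m$ for large $n$. Then $D^2f(\theta^*)$ is positive definite and $\theta^*$ is an isolated zero. The sets $N\setminus\{\theta^*\}$ are thus compact and decrease with $n$. Their intersection is empty by Lemma \ref{lem generic}(1). So there is $n_1$ such that for $n\ge n_1$ we have $N=\{\theta^*\}$, and (A2) and (M) hold.

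{\bf Step 2: a trap for all samples.} Let $F$ be the objective function for $n=n_1$. A trap for $n+1$ samples is a trap for $n\ge n_1$ samples, so the sets $\T^*$ decrease with $n$. It suffices to show that one of them is empty. Otherwise, by Lemma \ref{lem traps}, they all meet one compact sublevel set of $F$. Their intersection $\T$ is then non-empty and closed, misses $\theta^*$, and is invariant under the gradient flow of every $f_i$. So \eqref{eq trap} holds for all $i\in\N$.

{\bf Step 3: contradiction.} Let $U$ be the open set of all $\theta$ for which $h(\theta,\cdot)-h(\theta^*,\cdot)$ takes both signs. By invariance, a minimizer of $F$ on $\T$ is a critical point of $F$. There $\sum_{i\le n_1}r_i\,\partial_\beta r_i=0$, and not all of these residuals vanish. So $\T\cap U\ne\emptyset$.

Every $(w,\beta)\in U$ is joined to $\theta^*=(w^*,\beta^*)$ by a path which lies in $U$ except for its endpoint. Indeed, monotonicity in $\beta$ shows that $w\ne w^*$ and that the slices of $U$ at fixed $w$ are intervals. Let $\bar\beta(w)$ be the unique root of $\sum_{i\le n_1}r_i(w,\cdot)$. It is continuous in $w$, satisfies $\bar\beta(w^*)=\beta^*$, and $(w,\bar\beta(w))\in U$ for $w\ne w^*$. So we may first move $\beta$ to $\bar\beta(w)$ and then follow the graph of $\bar\beta$ over the segment from $w$ to $w^*$.

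Such a path from $\T\cap U$ has to leave $\T$, so $U$ contains a boundary point of $\T$. Take $y\notin\T$ so close to it that a point $\theta\in\T$ nearest to $y$ lies in $U$, and let $v=y-\theta$. In the notation of Lemma \ref{lem generic}, condition \eqref{eq trap} reads $r(x_i)u(x_i)\ge0$ for all $i$. By density, $ru\ge0$ on $X$. This contradicts Lemma \ref{lem generic}(2).
\end{proof}

\section{Proof of Theorem \ref{thm phase}: Phase retrieval}\label{app phase}

We use the complement property of \cite{BCE}: for every $I\subseteq\{1,\dots,n\}$, one of the families $(x_i)_{i\in I}$ and $(x_i)_{i\notin I}$ spans $\R^m$. Otherwise there are non-zero $u$ and $v$ orthogonal to the first and second family respectively, and $u+v$ and $u-v$ have the same measurements.

\begin{proof}[Proof of Theorem \ref{thm phase}]
{\bf Step 1: the exceptional set.} For non-constant $s\in\{-1,0,1\}^n$, let $E_s$ be the subspace of all $\theta^*$ for which the system $x_i\cdot\theta=s_i\,x_i\cdot\theta^*$, $i\le n$, is solvable. If $E_s=\R^m$, the solution has the form $\theta=B\theta^*$ for a matrix $B$, and $B^Tx_i=s_ix_i$. The vectors with $s_i=s_1$ then lie in one eigenspace of $B^T$, and the remaining ones in the sum of the other eigenspaces. Neither family spans, a contradiction. So each $E_s$ is proper. We assume that $\theta^*$ lies in no $E_s$ and that $a_i:=x_i\cdot\theta^*\ne0$ for all $i$.

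We have $f_i(\theta)=\ell_i(x_i\cdot\theta)$, where
\[
\ell_i'(z)=z\Big(1-\frac{y_i}{\sqrt{1+z^2}}\Big),\qquad\ell_i''(z)=1-\frac{y_i}{(1+z^2)^{3/2}},\qquad y_i=\sqrt{1+a_i^2}>1.
\]
So $\nabla f_i$ is Lipschitz, and $\nabla f=\Sigma\theta+O(1)$ with $\Sigma=\frac1n\sum_ix_ix_i^T$ positive definite. Hence $f$ has compact sublevel sets and satisfies (A3). Since $N=\{\pm\theta^*\}$ and $\ell_i''(\pm a_i)>0$, also (A2) holds. The function $\ell_i'$ has the sign of $z(z^2-a_i^2)$. By the choice of $\theta^*$, the only common critical points of the $f_i$ are $0$ and $\pm\theta^*$.

{\bf Step 2: the origin is the only trap.} Suppose that $\T^*$ contains a non-zero point. Choose $\theta\in\T^*$ for which $J=\{i:\nabla f_i(\theta)\ne0\}$ has the most elements. By Step 1, $J\ne\emptyset$. If $i\in J$, $j\notin J$ and $x_i\cdot x_j\ne0$, a short run of the gradient flow of $f_i$ would stay in $\T^*$ and enlarge $J$. So $(x_i)_{i\in J}$ is orthogonal to $(x_j)_{j\notin J}$, and the complement property forces $J=\{1,\dots,n\}$.

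In particular, all ratios $u_i(\theta)=x_i\cdot\theta/a_i$ are non-zero. After replacing $\theta^*$ by $-\theta^*$ if necessary, the vectors with index in $I=\{i:u_i(\theta)>0\}$ span $\R^m$. On the open cone where $u_i>0$ for all $i\in I$, consider
\[
V=\sum_{i\in I}(u_i-1-\log u_i),\qquad\nabla V=\sum_{i\in I}\frac{u_i-1}{u_i\,a_i}\,x_i.
\]
This function is strictly convex, has compact sublevel sets, and is minimal at $\theta^*$. Let $\bar\theta$ minimize it on the intersection of the cone with $\T^*$. By invariance, $\nabla V\cdot\nabla f_i\le0$ at $\bar\theta$ for all $i$. For $i\in I$, the number $\ell_i'(x_i\cdot\bar\theta)$ has the sign of $a_i(u_i-1)$. So at $\bar\theta$ we can write $\nabla V=\sum_{i\in I}c_i\nabla f_i$ with $c_i\ge0$. It follows that $|\nabla V(\bar\theta)|^2\le0$. Thus $\theta^*=\bar\theta\in\T^*$, which is impossible.

{\bf Step 3: the origin is repelling.} Let $\eta<\min\{\eta^*,1/L\}$. Since $|g(\theta,\xi)|\le L|\theta|$, we have $0<|\theta_{t+1}|\le2|\theta_t|$ for all $t$. Since $y_i>1$, there are $r,c>0$ such that $\nabla f_i(\theta)\cdot\theta\le-c(x_i\cdot\theta)^2$ on $B_r(0)$ for all $i$. In this ball, no step decreases $|\theta_t|$. With probability at least $n^{-b}$, the batch consists only of an index which maximizes $|x_i\cdot\theta_t|$, and then $|\theta_t|$ grows by a fixed factor. So every visit to $B_r(0)$ almost surely ends with a step into $B_{2r}(0)\setminus B_r(0)$.

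Enlarge $S$ so that $B_{2r}(0)\subseteq\{f\le S\}$. By the first part of Lemma \ref{lem as}, the compact set $D=\{f\le S\}\setminus B_r(0)$ is then almost surely visited infinitely often. It is disjoint from $\T^*$ by Step 2. Lemmas \ref{lem traps} and \ref{lem track} give $\inf_{\theta\in D}\P_\theta(\tau<\infty)>0$ for all small $\eta$, and Lemma \ref{lem as} yields linear convergence.
\end{proof}

\end{document}
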